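\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bmin}{b_{\min}}
\newcommand{\Ps}{\mathcal{P}_{\mathrm{stable}}}
\newcommand{\head}[1]{\medskip\noindent\emph{#1}}

\title{Sharp probability of instability in the stable phase of May's model\\ with heterogeneous rates and non-reciprocal Gaussian interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider May's linear model $\dd n/\dd t=-(A+\sqrt T J)n$ for $N$ species, with unequal relaxation rates $A=\mathrm{Diag}(a_i)$ and a real Gaussian matrix $J$ whose entries $J_{ij}$ and $J_{ji}$ have correlation $\tau\in(-1,1]$. The rates are bounded, and their empirical distribution and their minimum converge. For symmetric interactions ($\tau=1$), earlier work gave the probability of instability in the stable phase to exponential accuracy. We compute it up to a factor $1+o(1)$, for every such $\tau$ and every fixed $T$ at which an explicit spectral edge is positive. The exponent and the prefactor are obtained from three scalar equations. The prefactor includes the density of a weighted $\chi^2$ variable that records the spacing of the slowest rates. In general this factor is defined along subsequences; for equally spaced rates it equals $1/\sqrt{2\pi}$. We also prove that a second unstable mode, or an oscillatory one, at least doubles the exponent.
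\end{abstract}

\section{Introduction}

A large system whose units are stable in isolation can lose its stability when the units interact. May \cite{May} showed that for random interactions this happens at a sharp threshold as the number $N$ of units grows. At finite $N$, a system below the threshold still has a small chance of being unstable. This paper determines that chance.

The deviations $n=(n_1,\dots,n_N)$ of the populations from equilibrium obey
\begin{equation}
\frac{\dd n}{\dd t}=-Bn,\qquad B=A+\sqrt T\,J,\qquad A=\mathrm{Diag}(a_1,\dots,a_N).
\end{equation}
Here $a_i$ is the relaxation rate of species $i$, the random matrix $J$ describes the interactions, and $\sqrt T$ is their strength. We write $\Ps(T,N)$ for the probability that all eigenvalues of $B$ have positive real part.

Mergny and Majumdar \cite{MM} studied unequal rates when $J$ belongs to the Gaussian Orthogonal Ensemble (GOE). They characterized the critical strength $T_c$ for a general distribution of rates. For the flat initial condition $a_i=1+\sigma(i-1)/N$ they also derived the function $\Phi_-$ in
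\begin{equation}\label{eq:old}
1-\Ps(T,N)=\exp\Big[-\frac N2\Phi_-(\sigma,T)+o(N)\Big],\qquad T<T_c .
\end{equation}
They call this regime the weakly stable phase. The exponent for general rates is known from \cite{McK,MP,BG}. These results leave a factor $e^{o(N)}$ undetermined. They also require $J_{ij}=J_{ji}$, which excludes independent interactions and interactions of predator--prey type.

We remove both limitations for Gaussian interactions with correlation $\tau\in(-1,1]$. We assume only that the rates are bounded and that their empirical distribution and their minimum converge. In particular, any number of outliers is allowed. We work at a fixed $T$ at which the edge $x_*$ of Eq.~\eqref{eq:edge} is positive.

Our first main result, Theorem~\ref{thm:main}, gives $1-\Ps$ up to a factor $1+o(1)$. One factor in the formula can depend on the fine spacing of the slowest rates. The theorem applies along any subsequence on which the rescaled spacing converges, and such subsequences always exist. For the flat initial condition no subsequence is needed, and we obtain the power of $N$ and the constant missing from Eq.~\eqref{eq:old}. We know of no earlier result of this precision for general rates, even at $\tau=1$.

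Our second main result, Theorem~\ref{thm:two}, shows that two unstable eigenvalues, real or complex, cost at least twice the exponent of one. A rare instability is therefore almost always caused by a single real mode.

Section~\ref{sec:model} reviews earlier work and defines the model. Section~\ref{sec:param} gives the rate function in parametric form and states the theorems. Section~\ref{sec:count} counts unstable modes and proves Theorem~\ref{thm:two}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:main} and treats the flat initial condition, and Section~\ref{sec:conc} concludes. Three lemmas are proved in the Appendices.

\section{The heterogeneous model and its non-reciprocal generalization}\label{sec:model}

\subsection{Earlier results}

\head{Equal rates.} For the GOE, the exponent goes back to \cite{BDG} and the prefactor is in \cite{For,BN}. For non-symmetric Gaussian interactions the eigenvalue density is explicit \cite{FN}, and the tail of the extreme eigenvalue is analyzed in \cite{BFK,XZ,BLO}. These works rely on the joint law of the eigenvalues, which has no comparably simple form for general $A$.

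\head{Unequal rates, symmetric interactions.} McKenna \cite{McK} proved a large deviation principle at speed $N$ for the extreme eigenvalue when $A$ has no outliers; see also \cite{MP}. Boursier and Guionnet \cite{BG} extended it to one outlier. Their theorem is the closest to ours. Like Eq.~\eqref{eq:old}, it determines the probability up to a factor $e^{o(N)}$.

\head{Unequal rates, non-symmetric interactions.} Ho \cite{Ho} computed the Brown measure that describes the limiting spectrum. Cure and Neri \cite{CN} studied the typical leading eigenvalue and found that antagonistic interactions can be stabilizing. Lacroix-A-Chez-Toine and Fyodorov \cite{LF} counted equilibria in a related nonlinear model.

\head{Methods that we borrow.} Counting eigenvalues through invariant lines and planes goes back to \cite{EKS,Ede}, and projecting on an eigenvector is also the starting point of \cite{BG}. Replacing a tail probability by a signed count is the idea of the Euler characteristic method \cite{TTA}. The representation of a spherical integral by weighted $\chi^2$ variables is used in \cite{KW,GM}. Low-dimensional formulas for averages of characteristic polynomials, like those of Appendix~\ref{app:det}, appear in \cite{APS,Gre}.

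\subsection{Non-reciprocal interactions}

Fix $T>0$ and $\tau\in(-1,1]$. Let $J$ be a real centered Gaussian matrix with
\begin{equation}
\E\,J_{ij}J_{kl}=\frac1N\big(\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk}\big).
\end{equation}
Its law is invariant under orthogonal conjugation. The case $\tau=1$ is the model of \cite{MM}, and $\tau=0$ gives independent entries. The rates $a_1\le\dots\le a_N$ may depend on $N$. Throughout the paper we assume
\begin{equation}\label{eq:H}
\sup_{N,i}|a_i|<\infty,\qquad \mu_N=\frac1N\sum_i\delta_{a_i}\to\mu\ \text{ weakly},\qquad a_1\to a_- .
\end{equation}
Thus $a_-\le\min\operatorname{supp}\mu$, and the inequality may be strict.

Let $\bmin$ be the smallest real part of an eigenvalue of $B$, and let $\mathcal N(x)$ be the number of eigenvalues with real part less than $x$. We study $\Prob[\bmin<x]$, which equals $1-\Ps$ at $x=0$.

\section{Critical strength and parametric solution for the rate function}\label{sec:param}

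\subsection{Critical strength}

For $u,u'<a_-$ put
\begin{equation}
\ell(u)=\int\ln(a-u)\,\mu(\dd a),\qquad G(u)=\int\frac{\mu(\dd a)}{a-u},\qquad K(u,u')=\int\frac{T\,\mu(\dd a)}{(a-u)(a-u')} .
\end{equation}
Values at $a_-$ are defined as monotone limits. Set
\begin{equation}\label{eq:edge}
\omega_*=\sup\{u<a_-:K(u,u)<1\},\qquad x_*=\omega_*-\tau TG(\omega_*).
\end{equation}
Without outliers, $x_*$ is the left edge found in \cite{MM} for $\tau=1$ and in \cite{Ho} for $\tau<1$. We do not use this fact. Corollary~\ref{cor:rate} will show directly that $1-\Ps$ is exponentially small exactly when $x_*>0$.

For $\tau\ge0$, the edge $x_*=(1-\tau)\omega_*+\tau\sup_{u<a_-}(u-TG(u))$ is nonincreasing in $T$, so there is a single critical strength. For $\tau<0$ this can fail. Take $\mu=0.1\,\delta_1+0.9\,\delta_{1000}$, $a_-=1$ and $\tau=-0.6$. At $T=1/G'(-b)$ with $b>0$, the condition $x_*>0$ reads $bG'(-b)/G(-b)<0.6$. The ratio is about $0.83$ at $b=9$ and $0.48$ at $b=250$, so $x_*$ becomes positive again as $T$ grows. For this reason we state our results in terms of $x_*$.

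\subsection{The parametric solution}

Given $x<x_*$, define $p<\omega_*$, $\omega<\omega_*$ and $q\in[\omega_*,a_-]$ by
\begin{equation}\label{eq:pq}
q=\sup\{u<a_-:K(p,u)<1\},\qquad
x=\frac{1+\tau}2\,p+\frac{1-\tau}2\,q-\tau TG(p)=\omega-\tau TG(\omega).
\end{equation}
We abbreviate
\begin{equation}
\Delta=q-p,\quad \delta=\frac\Delta2+TG(p),\quad y=p-TG(p),\quad m=q+TG(p),\quad \kappa=K(p,\omega).
\end{equation}
These satisfy
\begin{equation}\label{eq:lin}
m+y=p+q,\qquad m-y=2\delta,\qquad x=y+(1-\tau)\delta=m-(1+\tau)\delta .
\end{equation}
The rate function is
\begin{equation}\label{eq:Phi}
\Phi=\mathcal E-2L,\qquad
\mathcal E(x)=\ell(p)+\ell(q)+\frac{\Delta^2}{4T}+\frac{\tau\delta^2}{T},\qquad
L(x)=\ell(\omega)+\frac{\tau T}2G(\omega)^2 .
\end{equation}
When $q<a_-$ we also set
\begin{equation}
\alpha=K(p,p),\qquad\beta=K(q,q),\qquad D=(1-\tau)(\alpha\beta-1)+(1+\tau)(1-\alpha)(\beta-1),
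\end{equation}
\begin{equation}\label{eq:C}
\mathcal C(x)=\frac{\sqrt{2T}\,(1-\tau\kappa)}{(q-\omega)\sqrt{D\,\big(1-\tau K(\omega,\omega)\big)}} .
\end{equation}
A subscript $N$ means that $(\mu,a_-)$ is replaced by $(\mu_N,a_1)$. Since $\mu_N$ has an atom at $a_1$, we always have $q_N<a_1$, so $\mathcal C_N$ is defined even when $\mathcal C$ is not. The next lemma is proved in Appendix~\ref{app:param}.

\begin{lemma}\label{lem:param}
\begin{enumerate}
\item[(a)] For $x<x_*$, Eq.~\eqref{eq:pq} has a unique solution. It is continuous in $x$, and $q$ is nonincreasing.
\item[(b)] Where $q<a_-$, one has $K(p,q)=1$, $q-TG(q)=y$, $\alpha<1\le\alpha\beta$, and $\dd q/\dd x=-2(1-\alpha)/D$.
\item[(c)] $\displaystyle\Phi(x)=2\int_x^{x_*}\gamma(x')\,\dd x'$, where $\displaystyle\gamma=\frac{(1-\kappa)\Delta}{2T(1-\tau\kappa)}>0$.
\item[(d)] On each compact subset of $(-\infty,x_*)$, the functions $p_N,q_N,\omega_N,\gamma_N,\Phi_N$ are defined for large $N$ and converge uniformly to $p,q,\omega,\gamma,\Phi$.
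\end{enumerate}
\end{lemma}

For $\tau=1$ one has $\omega=p$ and $\Phi=\big[\ell(u)+(u-x)^2/2T\big]_{u=p}^{u=q}$, so $\Phi/2$ is the rate function of \cite{BG}. For $\tau=0$ one has $\omega=x$ and
\[
\Phi=\frac{(q-x)^2}{T}+\int\ln\Big(1-\frac{(q-x)^2}{(a-x)^2}\Big)\mu(\dd a).
\]

\subsection{Main results}

The slowest rates enter the prefactor through the numbers
\begin{equation}\label{eq:lambda}
\lambda_i^{(N)}=\frac1{a_i-q_N}\sqrt{\frac{T(1+\tau-2\tau\alpha_N)}{2ND_N}} .
\end{equation}
Let $g_0,g_1,\dots$ be independent standard Gaussian variables. For $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $2\sum\lambda_i^2\le1$, let $f_\lambda$ be the density of
\begin{equation}
X_\lambda=\sum_{i\ge1}\lambda_i(g_i^2-1)+\Big(1-2\sum_{i\ge1}\lambda_i^2\Big)^{1/2}g_0 .
\end{equation}
It is continuous and positive at $0$, by Lemma~\ref{lem:llt} below.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}, and fix $T>0$, $\tau\in(-1,1]$ and $x<x_*$. Every sequence of values of $N$ has a subsequence along which $\lambda_i^{(N)}$ converges to a limit $\lambda_i$ for each fixed $i$. Along any such subsequence, $2\sum\lambda_i^2\le1$ and
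\begin{equation}\label{eq:main}
\Prob[\bmin<x]=\big(f_\lambda(0)+o(1)\big)\,\frac{\mathcal C_N(x)}{\sqrt N}\,\exp\Big[-\frac N2\Phi_N(x)\Big].
\end{equation}
If $q(x)<a_-$, which is always the case when $G(a_-)=\infty$, then along the full sequence
\begin{equation}\label{eq:main2}
\Prob[\bmin<x]=(1+o(1))\,\frac{\mathcal C(x)}{\sqrt{2\pi N}}\,\exp\Big[-\frac N2\Phi_N(x)\Big].
\end{equation}
\end{theorem}

The exponent has to be evaluated with $\mu_N$, because \eqref{eq:H} imposes no speed of convergence.

\begin{theorem}\label{thm:two}
Under the same assumptions, there is a constant $C$ such that for large $N$
\[
\Prob[\mathcal N(x)\ge2]\le N^C e^{-N\Phi_N(x)} .
\]
In particular this bounds the probability of a non-real eigenvalue with real part less than $x$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:H}, and fix $T>0$ and $\tau\in(-1,1]$. Then $N^{-1}\ln\Prob[\bmin<x]$ tends to $-\Phi(x)/2<0$ if $x<x_*$, and to $0$ if $x\ge x_*$. For $x<x_*$, conditionally on $\bmin<x$, the variable $N(x-\bmin)$ converges in law to an exponential variable of rate $\gamma(x)$.
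\end{corollary}

\section{Counting the unstable modes}\label{sec:count}

From here to the end of Section~\ref{sec:fluct}, all quantities are computed with $(\mu_N,a_1)$ and we drop the subscript $N$. The level $x$ ranges over a fixed compact interval $I$ to the left of the limiting edge, and $N$ is large. The constants $c,C>0$ do not depend on $N$ or on $x\in I$, and $\asymp$ denotes equality up to such constants. By Lemma~\ref{lem:param}, $p,q,\omega$ are bounded and
\begin{equation}\label{eq:unif}
q-p,\ \ q-\omega,\ \ 1-\alpha,\ \ 1-K(\omega,\omega),\ \ \gamma\ \ge c,\qquad D\asymp\alpha+\beta-2\asymp\beta .
\end{equation}
The last relations use $\beta\ge1/\alpha$. Note that $\beta$ need not be bounded. We write $\|\cdot\|$ for the Euclidean and Hilbert--Schmidt norms.

\subsection{Invariant lines and planes}

Let $k\in\{1,2\}$, and let $(Q,Q_\perp)$ be an orthogonal matrix in which $Q$ has $k$ columns. The blocks
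\[
Z=Q^{\mathsf T}BQ,\qquad Q_\perp^{\mathsf T}BQ,\qquad B'=Q_\perp^{\mathsf T}BQ_\perp
\]
are independent. The middle one has independent entries of variance $T/N$, and it vanishes exactly when the range of $Q$ is invariant under $B$. At such a zero, its derivative along the Grassmannian is $X\mapsto B'X-XZ$. This map has determinant $\prod_j\det(B'-z_j)$, where $z_j$ are the eigenvalues of $Z$. Almost surely $B$ has simple spectrum, so all zeros are nondegenerate.

The Kac--Rice formula \cite[Ch.~6]{AW}, which here is the change of variables of \cite{EKS,Ede}, gives
\begin{equation}\label{eq:KR}
\E\sum_{\text{invariant $k$-planes}}\varphi(Z,B')=c_{N,k}\int\dd Q\;e^{-\frac N{2T}\|Q_\perp^{\mathsf T}AQ\|^2}\;
\E\Big[\varphi(Z,B')\prod_{j=1}^k|\det(B'-z_j)|\Big].
\end{equation}
Here $\varphi\ge0$ is invariant under orthogonal conjugation of each argument, and $\dd Q$ is the Haar probability measure. The constant $c_{N,k}$ is $(N/2\pi T)^{k(N-k)/2}$ times the volume of the Grassmannian. That volume is $|S^{N-1}|/2$ for $k=1$ and $|S^{N-1}||S^{N-2}|/4\pi$ for $k=2$. By Stirling's formula, $c_{N,2}\le N^C(e/T)^N$.

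The determinants are estimated in Appendix~\ref{app:det}, with the following result.

\begin{lemma}\label{lem:det}
The following hold uniformly in $Q$ and $x\in I$. If $k=1$ and $Q$ is the unit vector $v$, then
\begin{equation}\label{eq:det1}
\E\det(B'-x)=(1+o(1))\,\frac{\langle v,(A-\omega)^{-1}v\rangle}{\sqrt{1-\tau K(\omega,\omega)}}\;e^{NL(x)} .
\end{equation}
If $k\in\{1,2\}$, then for all real $\eta$
\begin{equation}\label{eq:det2}
\E|\det(B'-x-\ii\eta)|^2\le C\exp\Big[2NL(x)+\frac{N\eta^2}{(1-\tau)T}\Big].
\end{equation}
For $\tau=1$, Eq.~\eqref{eq:det2} is asserted for $\eta=0$, with the last term omitted.
\end{lemma}

\subsection{The integral over the eigenvector}

Let $\dd v$ be the uniform measure on the unit sphere with total mass $(N/2T)^{N/2}/\Gamma(N/2)$. For a positive diagonal matrix $P$, let $F_P$ be the density of $S_P=\frac TN\sum_ig_i^2/P_i$. Polar coordinates give
\begin{equation}\label{eq:sph}
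\int e^{-\frac N{2T}\langle v,Pv\rangle}\,\dd v=(\det P)^{-1/2}F_P(1).
\end{equation}
They also show that, in any dimension $n$, the spherical average of $\langle v,Pv\rangle^{-n/2}$ is $(\det P)^{-1/2}$. Since $e^{-u}\le(eu)^{-1}$ for $u>0$, the spherical average in dimension $n\le N$ satisfies
\begin{equation}\label{eq:crude}
\operatorname{Av}\,e^{-\frac N{2T}\langle v,Pv\rangle}\le(T/e)^{n/2}(\det P)^{-1/2}.
\end{equation}
With $n=N$ this gives $F_P(1)\le C\sqrt N$ for every $P$.

The exponent in Eq.~\eqref{eq:KR} is quartic in $Q$. We will make it quadratic by integrating over an auxiliary variable $w$. The next lemma identifies the dominant value of $w$, and it also covers values of $w$ inside the spectrum of $A$.

\begin{lemma}\label{lem:U}
For each real $w$ there are a positive diagonal matrix $P_w$ and a number $U(w)$ such that, for all unit vectors $v$,
\begin{equation}\label{eq:Pw}
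\|(A-w)v\|^2+(w-y)^2=\langle v,P_wv\rangle+TU(w)-\frac TN\ln\det P_w .
\end{equation}
For $w\le q$ one has $P_w=(A-2w+q)(A-q)$. Put $w_0=(p+q)/2$. For $w$ in a fixed bounded set, $P_w\le C$ and
\begin{equation}\label{eq:U}
U(w)\ge U(w_0)+c(w-w_0)^2,\qquad U(w_0)=\mathcal E(x)+(1-\tau)\delta^2/T .
\end{equation}
\end{lemma}

\begin{proof}
For complex $u$ and real $w$ let
\[
V(u)=\frac1N\sum_i\ln|a_i-u|+\frac{\operatorname{Re}[(u-y)^2]}{2T},\qquad \overline V(w)=\max_{\eta\in\mathbb R}V(w+\ii\eta).
\]
Differentiation in $\eta^2$ shows that the maximum is attained with $\eta^2\le T$. If $w\le q$, put $(u_1,u_2)=(2w-q,q)$. If $w>q$, let $u_1=\bar u_2$ be a maximizer on the line $\operatorname{Re}u=w$. Set
\[
P_w=(A-u_1)(A-u_2),\qquad U(w)=V(u_1)+V(u_2).
\]
Then $P_w$ is positive, and it is bounded when $w$ is. Eq.~\eqref{eq:Pw} follows from $u_1+u_2=2w$. The value of $U(w_0)=V(p)+V(q)$ follows from $w_0-y=\delta$.

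On $(-\infty,q]$, the function $TV'(u)=u-TG(u)-y$ is strictly concave and vanishes at $p$ and $q$. Hence $V$ decreases up to $p$ and increases on $[p,q]$. By \eqref{eq:unif}, $V''\ge c$ on $(-\infty,p+c]$. Therefore
\[
V(u)-V(p)\ge c\min\big(1,(u-p)^2\big)\qquad(u\le q).
\]
This proves \eqref{eq:U} for $w\le q$.

The function $e^{NV}$ is the modulus of an entire function that is bounded on vertical strips. By Hadamard's three-lines theorem, $\overline V$ is convex. For $w\le\omega_*$,
\[
V(w+\ii\eta)-V(w)\le\frac{\eta^2}{2T}\big(K(w,w)-1\big)\le0,
\]
so $\overline V=V$ near $p$ and $\overline V{}'(p)=0$. Thus $\overline V$ is nondecreasing on $[p,\infty)$. For $w>q$ we get
\[
U(w)=2\overline V(w)\ge2\overline V(q)\ge2V(q)\ge U(w_0)+c. \qedhere
\]
\end{proof}

\subsection{Two unstable modes: proof of Theorem~\ref{thm:two}}

The standard net argument gives $\Prob[\|B\|_{\rm op}>\Lambda]\le e^{-c\Lambda^2N}$ for large $\Lambda$. Fix $\Lambda>|x|$ so that this is at most $e^{-N\Phi(x)}$ for large $N$, and take $I=[-\Lambda,x]$.

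Suppose $\mathcal N(x)\ge2$ and $\|B\|_{\rm op}\le\Lambda$. Then $B$ has an invariant plane with $\|Z\|_{\rm op}\le\Lambda$ and $x_j=\operatorname{Re}z_j\in I$ for $j=1,2$. We bound the expected number of such planes by Eq.~\eqref{eq:KR}.

Let $M=Q^{\mathsf T}AQ$, and let $Z_s,Z_a$ be the symmetric and antisymmetric parts of $Z$. The density of $Z$ is at most $N^Ce^{-NH/2T}$, where
\[
H=\frac{\|M-Z_s\|^2}{1+\tau}+\frac{\|Z_a\|^2}{1-\tau}.
\]
For $\tau=1$ this is a density on symmetric matrices and the last term is absent. Since $Z$ ranges over a bounded set, it suffices to bound the integral over $Q$ uniformly in $Z$.

\head{Reduction to a symmetric matrix.} Let $y_j,\delta_j,U_j$ correspond to the level $x_j$, and let $\eta=|\operatorname{Im}z_j|$. We choose a symmetric matrix $Y$ with eigenvalues $y_1,y_2$ as follows. If $\eta>0$, let $Y$ be the scalar $y_1=y_2$. If $\eta=0$, let $Y=\mathrm{Diag}(y_1,y_2)$ in an orthonormal basis in which $Z$ is triangular with diagonal $(z_1,z_2)$. In both cases $Z-Y$ has eigenvalues $z_j-y_j$. By \eqref{eq:lin},
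\[
\|Z_s-Y\|^2-\|Z_a\|^2=\Tr(Z-Y)^2=(1-\tau)^2(\delta_1^2+\delta_2^2)-2\eta^2 .
\]
For $\tau<1$, the Cauchy--Schwarz inequality gives
\[
\frac{\|M-Z_s\|^2}{1+\tau}+\frac{\|Z_s-Y\|^2}{1-\tau}\ge\frac{\|M-Y\|^2}2,
\]
and hence
\begin{equation}\label{eq:Hbound}
H\ge\frac{\|M-Y\|^2}2-(1-\tau)(\delta_1^2+\delta_2^2)+\frac{2\eta^2}{1-\tau}.
\end{equation}
For $\tau=1$ we have $Y=Z$, and \eqref{eq:Hbound} holds without its last term.

By \eqref{eq:det2} and Cauchy--Schwarz, the expected product of determinants is at most
\[
C\exp\Big[NL(x_1)+NL(x_2)+\frac{N\eta^2}{(1-\tau)T}\Big].
\]
The term in $\eta$ cancels against the one in $e^{-NH/2T}$.

\head{Integration over the plane.} For a symmetric $2\times2$ matrix $W$,
\[
\|AQ-QW\|^2+\|W-Y\|^2=\|Q_\perp^{\mathsf T}AQ\|^2+\tfrac12\|M-Y\|^2+2\big\|W-\tfrac12(M+Y)\big\|^2 .
\]
Since $M$ and $Y$ are bounded, it follows that
\[
e^{-\frac N{2T}(\|Q_\perp^{\mathsf T}AQ\|^2+\frac12\|M-Y\|^2)}\le N^C\int_{\|W\|\le C}e^{-\frac N{2T}(\|AQ-QW\|^2+\|W-Y\|^2)}\,\dd W .
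\]
Fix $W$, and list its eigenvalues $w_1,w_2$ in the same order as $y_1,y_2$. The Hoffman--Wielandt inequality gives $\|W-Y\|^2\ge\sum_j(w_j-y_j)^2$. Diagonalizing $W$ gives $\|AQ-QW\|^2=\sum_j\|(A-w_j)v_j\|^2$, where $(v_1,v_2)$ is again a Haar orthonormal pair.

Now insert \eqref{eq:Pw}, and apply \eqref{eq:crude} first to $v_2\in v_1^\perp$ and then to $v_1$. The compression of $P_w$ to $v_1^\perp$ has determinant $\langle v_1,P_w^{-1}v_1\rangle\det P_w\ge c\det P_w$. The integral over $Q$ is therefore at most
\[
C(T/e)^N\exp\Big[-\frac N2\big(U_1(w_1)+U_2(w_2)\big)\Big].
\]
The factor $(T/e)^N$ cancels against $c_{N,2}$. By \eqref{eq:U},
\[
U_j(w_j)-(1-\tau)\delta_j^2/T-2L(x_j)\ge\Phi(x_j)\ge\Phi(x).
\]
The expected number of planes is thus at most $N^Ce^{-N\Phi(x)}$. \qed

\section{Sharp asymptotics in the weakly stable phase}\label{sec:sharp}

\subsection{The sign of the determinant}

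Outside the event $\mathcal N(x)\ge2$, the events $\bmin<x$ and $\det(B-x)<0$ coincide almost surely. The second event has an exact integral representation.

At a real eigenvalue $z$, the derivative of $x\mapsto\det(B-x)$ is $-\det(B'-z)$. Hence the sum of $\operatorname{sign}\det(B'-z)$ over the real eigenvalues in $(-\Lambda,x)$ equals $\mathbf 1_{\det(B-x)<0}-\mathbf 1_{\det(B+\Lambda)<0}$. Apply Eq.~\eqref{eq:KR} with $k=1$ to the positive and negative terms separately. With $m_v=\langle v,Av\rangle$, this gives
\begin{equation}\label{eq:signed}
\Prob[\det(B-x)<0]-\Prob[\det(B+\Lambda)<0]=\int_{-\Lambda}^x\rho(x')\,\dd x',
\end{equation}
\[
\rho(x)=\frac1{\sqrt{1+\tau}}\int\exp\Big[-\frac N{2T}\Big(\|(A-m_v)v\|^2+\frac{(m_v-x)^2}{1+\tau}\Big)\Big]\,\E\det(B'-x)\,\dd v .
\]

From now on let $P=(A-p)(A-q)$ and $\theta=\tau/(1+\tau)\le\frac12$. We have $\langle v,Pv\rangle=\|(A-m_v)v\|^2+(m_v-p)(m_v-q)$. Expanding around $m_v=m$ and using \eqref{eq:lin}, we obtain
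\begin{equation}\label{eq:square}
\|(A-m_v)v\|^2+\frac{(m_v-x)^2}{1+\tau}=\langle v,Pv\rangle+\frac{\Delta^2}4+\tau\delta^2-\theta(m_v-m)^2 .
\end{equation}
The same identity holds with $(\tau,x,\theta)$ replaced by $(1,y,\frac12)$.

Let $\E_P$ be the expectation under the probability measure proportional to $e^{-N\langle v,Pv\rangle/2T}\dd v$, and let $\xi=\sqrt N(m_v-m)$. Eqs.~\eqref{eq:det1}, \eqref{eq:sph} and \eqref{eq:square} give, uniformly on $I$,
\begin{equation}\label{eq:rho}
\rho(x)=\frac{(1+o(1))\,e^{-N\Phi(x)/2}}{\sqrt{(1+\tau)(1-\tau K(\omega,\omega))}}\;\mathcal J(x),\qquad
\mathcal J(x)=F_P(1)\,\E_P\Big[e^{\theta\xi^2/2T}\langle v,(A-\omega)^{-1}v\rangle\Big].
\end{equation}

\subsection{Fluctuations of the unstable mode}\label{sec:fluct}

It remains to evaluate $\mathcal J$. Put
\[
\psi_i=\frac T{P_i}=\frac T\Delta\Big(\frac1{a_i-q}-\frac1{a_i-p}\Big).
\]
The variable $S_P=\frac1N\sum\psi_ig_i^2$ has mean $K(p,q)=1$ and variance
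\begin{equation}\label{eq:var}
\varsigma^2=\frac2{N^2}\sum_i\psi_i^2=\frac{2T(\alpha+\beta-2)}{N\Delta^2}.
\end{equation}
Since $\sum\psi_i=N$, we have $2/N\le\varsigma^2\le2$. In particular $\beta\le CN$.

A few weights $\psi_i$ may dominate the variance, so $S_P$ need not be asymptotically Gaussian. The following local limit theorem, proved in Appendix~\ref{app:llt}, covers all cases.

\begin{lemma}\label{lem:llt}
On $[-\frac14,\frac14]$ the densities $f_\lambda$ are continuous and bounded by an absolute constant, and $f_\lambda(0)>0$. If a sequence of admissible parameters converges coordinatewise to $\lambda$, the densities converge to $f_\lambda$ uniformly on this interval.
\end{lemma}

We first control the tails of $\xi$.

\begin{lemma}\label{lem:tail}
For all $R\ge0$ and $x\in I$,
\[
\varsigma F_P(1)\,\E_P\big[e^{\xi^2/4T}\mathbf 1_{|\xi|\ge R}\big]\le Ce^{-cR^2}.
\]
\end{lemma}

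\begin{proof}
We claim that
\begin{equation}\label{eq:Fw}
\varsigma F_{P_w}(1)\le C\big(1+\sqrt N|w-w_0|\big).
\end{equation}
Let $c_0$ be a small constant. If $|w-w_0|\ge c_0\varsigma$, the claim follows from $F_{P_w}(1)\le C\sqrt N$. Otherwise $w<q$, and the weights of $S_{P_w}$ are
\[
\psi_i\,\frac{a_i-p}{a_i-2w+q}=\psi_i\big(1+O(c_0\varsigma)\big).
\]
The standard deviation of $S_{P_w}$ is then comparable to $\varsigma$, and the point $1$ is within a quarter of a standard deviation of the mean. Lemma~\ref{lem:llt} gives the claim.

By \eqref{eq:lin}, $(m_v+y)/2=w_0+\xi/(2\sqrt N)$. Hence
\[
\|(A-w)v\|^2+(w-y)^2=\|(A-m_v)v\|^2+\frac{(m_v-y)^2}2+2\Big(w-w_0-\frac{\xi}{2\sqrt N}\Big)^2 .
\]
Multiply by $-N/2T$, exponentiate, and integrate over the $w$ within $N^{-1/2}$ of $(m_v+y)/2$. When $|\xi|\ge R$, these $w$ lie in
\[
\mathcal W=\{w:\ |w|\le C,\ \sqrt N|w-w_0|\ge R/2-1\}.
\]
Then integrate over $v$. The version of \eqref{eq:square} with $(1,y,\frac12)$, together with \eqref{eq:sph} and \eqref{eq:Pw}, gives
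\[
F_P(1)\,\E_P\big[e^{\xi^2/4T}\mathbf 1_{|\xi|\ge R}\big]\le C\sqrt N\int_{\mathcal W}e^{-\frac N2(U(w)-U(w_0))}F_{P_w}(1)\,\dd w .
\]
By \eqref{eq:U} and \eqref{eq:Fw}, the right side is at most $C\varsigma^{-1}\int_{|t|\ge R/2-1}(1+|t|)e^{-ct^2}\dd t$.
\end{proof}

\begin{lemma}\label{lem:J}
Take a convergent sequence of levels in $I$, and suppose that along a subsequence the numbers \eqref{eq:lambda} at these levels converge to $\lambda_i$ for each $i$. Then $2\sum\lambda_i^2\le1$ and, along that subsequence,
\begin{equation}\label{eq:J}
\mathcal J=\big(f_\lambda(0)+o(1)\big)\,\Delta\sqrt{\frac{N(1+\tau)}{2TD}}\;\frac{1-\kappa}{q-\omega}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove this along further subsequences on which $\beta$ converges in $(1,\infty]$. The parameter $\alpha$ converges by Lemma~\ref{lem:param}. So do
\[
\nu=2T\alpha,\qquad r=(1-\alpha)\sqrt{\frac{2T}{\alpha+\beta-2}},\qquad
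\chi=\sqrt{\frac{D}{(1+\tau-2\tau\alpha)(\alpha+\beta-2)}}\asymp1 .
\]
We use the same letters for their limits. The identity $D=(\alpha+\beta-2)(1+\tau-2\tau\alpha)+2\tau(1-\alpha)^2$ can be written as
\begin{equation}\label{eq:chi}
\chi^2=1-\frac{r^2}\nu+\frac{r^2}{\nu(1-2\theta\alpha)} .
\end{equation}
The coefficients $\psi_i/(N\varsigma)$ of $(S_P-1)/\varsigma$ equal $\chi\lambda_i^{(N)}+O(N^{-1/2})$. They converge to $\hat\lambda_i=\chi\lambda_i$.

\head{Laplace transforms.} For uniformly bounded real numbers $h_i$, put
\[
\Xi_h=\frac1{\sqrt N}\sum_ih_i\Big(\frac{Nv_i^2}{\psi_i}-1\Big),\qquad P^s_i=P_i\Big(1-\frac{2sh_i}{\sqrt N}\Big).
\]
Applying \eqref{eq:sph} to $P$ and $P^s$ gives
\begin{equation}\label{eq:mgf}
\varsigma F_P(1)\,\E_Pe^{s\Xi_h}=\exp\Big[\frac{s^2}N\sum_ih_i^2+o(1)\Big]\,\varsigma F_{P^s}(1).
\end{equation}
The weights of $S_{P^s}$ are $\psi_i(1+O(N^{-1/2}))$. Its standard deviation is therefore $\varsigma(1+o(1))$, and its ordered normalized weights still converge to $\hat\lambda$. Its mean is $1+\varsigma(sr_h+o(1))$, where
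\[
r_h=\frac2{N^{3/2}\varsigma}\sum_i\psi_ih_i=O(1).
\]
By Lemma~\ref{lem:llt}, $\varsigma F_{P^s}(1)=f_{\hat\lambda}(-sr_h)+o(1)$ for all $s$ in a neighborhood of $0$. In particular $\Xi_h$ is tight under $\E_P$.

We use two choices of $h$. The choice $h_i=-T/[(a_i-p)(a_i-\omega)(q-\omega)]$ gives
\begin{equation}\label{eq:res}
\langle v,(A-\omega)^{-1}v\rangle=\frac{1-\kappa}{q-\omega}+\frac{\Xi_h}{\sqrt N}.
\end{equation}
The choice $h_i=T/(a_i-p)$ gives $\Xi_h=\xi$ and $\frac1N\sum h_i^2=\nu/2$. It also gives $\frac1N\sum\psi_ih_i=T(1-\alpha)/\Delta$, so $r_h=r$. Thus, for small $|s|$,
\begin{equation}\label{eq:mgf2}
\varsigma F_P(1)\,\E_Pe^{s\xi}\to e^{\nu s^2/2}f_{\hat\lambda}(-sr).
\end{equation}

\head{The limiting measure.} Any fixed number of terms in the sum defining $r_h$ contributes $o(1)$. Applying Cauchy--Schwarz to the remaining terms gives $r^2\le\nu(1-2\sum\hat\lambda_i^2)$ in the limit. We may therefore define
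\[
X^\perp=\sum_i\hat\lambda_i(g_i^2-1)+\Big(1-2\sum_i\hat\lambda_i^2-\frac{r^2}\nu\Big)^{1/2}g_0 .
\]
Let $n_\nu$ be the centered Gaussian density of variance $\nu$. Define a finite measure $\mathfrak m$ on $\mathbb R$ by
\[
\int\varphi\,\dd\mathfrak m=\frac\nu r\,\E\Big[(\varphi n_\nu)\Big(-\frac\nu rX^\perp\Big)\Big]\quad\text{if }r>0,\qquad
\int\varphi\,\dd\mathfrak m=f_{\hat\lambda}(0)\int\varphi\,n_\nu\quad\text{if }r=0 .
\]
Suppose that $\varphi n_\nu$ is a constant $b$ times the density of a Gaussian variable $\xi'$, taken independent of $X^\perp$. In both cases, $\int\varphi\,\dd\mathfrak m$ is then $b$ times the density of $X^\perp+(r/\nu)\xi'$ at $0$.

For $\varphi(t)=e^{st}$ we have $b=e^{\nu s^2/2}$, and $\xi'$ has mean $\nu s$ and variance $\nu$. The integral is the right side of \eqref{eq:mgf2}. By the continuity theorem for Laplace transforms, $\varsigma F_P(1)$ times the law of $\xi$ converges weakly to $\mathfrak m$.

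For $\varphi(t)=e^{\theta t^2/2T}$ we have $b=(1-2\theta\alpha)^{-1/2}$, and $\xi'$ is centered with variance $\nu/(1-2\theta\alpha)$. By \eqref{eq:chi}, $X^\perp+(r/\nu)\xi'$ has variance $\chi^2$. Hence $2\sum\lambda_i^2\le1$, and this variable has the law of $\chi X_\lambda$.

Since $\theta\le\frac12$, Lemma~\ref{lem:tail} provides uniform integrability. We conclude that
\[
\varsigma F_P(1)\,\E_Pe^{\theta\xi^2/2T}\to\frac{f_\lambda(0)}{\chi\sqrt{1-2\theta\alpha}} .
\]
The factor \eqref{eq:res} is bounded and converges in probability, so it may be replaced by $(1-\kappa)/(q-\omega)$. Finally $\varsigma^2\chi^2(1-2\theta\alpha)=2TD/(N\Delta^2(1+\tau))$, which gives \eqref{eq:J}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}

We restore the subscript $N$ and take $I=[-\Lambda,x]$. The definition of $\beta_N$ gives $(a_i-q_N)^{-2}\le N\beta_N/T$. Since $D_N\asymp\beta_N$, the numbers $\lambda_i^{(N)}$ are bounded, and a diagonal argument produces the subsequences in the theorem. Fix one of them.

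By Lemma~\ref{lem:param}(b), on $I$,
\[
\Big|\frac{\dd}{\dd x}\ln(a_i-q_N)\Big|\le\frac{C}{\beta_N(a_i-q_N)}\le C\sqrt N .
\]
For fixed $s\ge0$, replacing $x$ by $x-s/N$ therefore multiplies $a_i-q_N$ by $1+o(1)$, uniformly in $i$. The same is then true of $\beta_N$ and $D_N$, so the limits $\lambda_i$ do not change. Eqs.~\eqref{eq:rho} and \eqref{eq:J}, with the formula for $\gamma$ in Lemma~\ref{lem:param}(c), give
\begin{equation}\label{eq:local}
\frac1N\,\rho\Big(x-\frac sN\Big)=\big(f_\lambda(0)+o(1)\big)\,\frac{\mathcal C_N(x)}{\sqrt N}\,e^{-N\Phi_N(x)/2}\;\gamma(x)e^{-\gamma(x)s}.
\end{equation}

To integrate over $s$ we need a dominating function. Lemma~\ref{lem:tail} with $R=0$ and Eq.~\eqref{eq:var} give
\[
0\le\rho(x')\le C\sqrt{N/\beta_N(x')}\;e^{-N\Phi_N(x')/2}\qquad(x'\in I).
\]
Here $\beta_N(x')\ge\beta_N(x)$ because $q_N$ is nonincreasing, and $\Phi_N(x')\ge\Phi_N(x)+c(x-x')$. Also $\mathcal C_N\asymp\beta_N^{-1/2}$. The left side of \eqref{eq:local} is thus at most $C\,\mathcal C_N(x)N^{-1/2}e^{-N\Phi_N(x)/2}e^{-cs}$ whenever $x-s/N\in I$. By dominated convergence, the integral in \eqref{eq:signed} equals the right side of \eqref{eq:main}.

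This integral differs from $\Prob[\bmin<x]$ by at most
\[
\Prob[\mathcal N(x)\ge2]+\Prob[\|B\|_{\rm op}>\Lambda]\le N^Ce^{-N\Phi_N(x)} .
\]
The difference is negligible, because $\mathcal C_N\ge cN^{-1/2}$ and $\Phi_N(x)\to\Phi(x)>0$. This proves \eqref{eq:main}.

If $q<a_-$, then $a_1-q_N$ stays bounded away from $0$. Hence $\lambda=0$, $f_\lambda(0)=1/\sqrt{2\pi}$ and $\mathcal C_N\to\mathcal C$, which gives \eqref{eq:main2}. If $G(a_-)=\infty$, then $K(p,u)\to\infty$ as $u\uparrow a_-$, so $q<a_-$. \qed

\head{Proof of Corollary~\ref{cor:rate}.} Let $x<x_*$. Along each subsequence as above, \eqref{eq:main} gives the rate $\Phi(x)/2$. Integrating \eqref{eq:local} over $s>s_0$ gives
\[
\Prob[\bmin<x-s_0/N]\big/\Prob[\bmin<x]\to e^{-\gamma(x)s_0}.
\]
Neither limit depends on the subsequence, so both hold along the full sequence. The case $x\ge x_*$ follows from monotonicity in $x$, since $\Phi(x')\to0$ as $x'\uparrow x_*$. \qed

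\subsection{The flat initial condition and other examples}

\head{Flat initial condition.} Let $a_i=1+\sigma(i-1)/N$ with $\sigma>0$, so that $\mu$ is uniform on $[1,1+\sigma]$. Then
\[
G(u)=\frac1\sigma\ln\frac{1+\sigma-u}{1-u},\qquad
\ell(u)=\frac{(1+\sigma-u)\ln(1+\sigma-u)-(1-u)\ln(1-u)}\sigma-1,
\]
and $\omega_*=1+\sigma/2-\sqrt{T+\sigma^2/4}$. Since $G(1)=\infty$, we have $q<1$. The equation $T(G(q)-G(p))=\Delta$ is solved by
\[
p,\,q=1+\frac\sigma2\mp\frac\Delta2-\frac12\sqrt{\Delta^2+\sigma^2+2\sigma\Delta\coth\frac{\sigma\Delta}{2T}} .
\]
At $x=0$, the parameter $\Delta>0$ is fixed by $(1+\tau)p+(1-\tau)q=2\tau TG(p)$, and $\omega<\omega_*$ by $\omega=\tau TG(\omega)$.

\begin{corollary}
For the flat initial condition, $\tau\in(-1,1]$ and any fixed $T$ with $x_*>0$,
\begin{equation}
1-\Ps(T,N)=(1+o(1))\,\frac{\mathcal C(0)\,e^{\sigma\gamma(0)/2}}{\sqrt{2\pi N}}\,\exp\Big[-\frac N2\Phi(0)\Big].
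\end{equation}
\end{corollary}

\begin{proof}
The measure $\mu_N$ is the midpoint rule for $\mu$ translated by $-\sigma/2N$. Hence $\ell_N(u)=\ell(u+\sigma/2N)+O(N^{-2})$, with all derivatives, locally uniformly in $u<1$. The equations for $(p,q,\omega)$ are nondegenerate, since $\partial_qK$, $\dd x/\dd p$ and $\dd x/\dd\omega$ are positive (Appendix~\ref{app:param}). The implicit function theorem gives
\[
\Phi_N(0)=\Phi(\sigma/2N)+O(N^{-2})=\Phi(0)-\sigma\gamma(0)/N+O(N^{-2}).
\]
Insert this in \eqref{eq:main2}.
\end{proof}

\head{Equal rates.} For $A=\mathbf 1$, $\tau=0$ and $T<1$, one finds $q=-p=\sqrt{1-T}$ and $D=4(1-T)/T$ at $x=0$. Eq.~\eqref{eq:main2} becomes the tail of the largest real eigenvalue of the real Ginibre ensemble,
\[
1-\Ps\sim\frac{T}{2(1-T)\sqrt{\pi N}}\exp\Big[-\frac N2\Big(\frac1T-1+\ln T\Big)\Big].
\]

\head{A few slow species.} Suppose that a fixed number $k$ of rates equal $a_-$, that the others stay bounded away from $a_-$, and that $K(p,a_-)<1$. The equation $K_N(p_N,q_N)=1$ forces $a_1-q_N\asymp1/N$. Then $\beta_N\sim kT/(N(a_1-q_N)^2)$ and $D_N\sim(1+\tau-2\tau\alpha_N)\beta_N$. Hence $\lambda_i=(2k)^{-1/2}$ for $i\le k$, the other $\lambda_i$ vanish, and \eqref{eq:main} holds with
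\[
f_\lambda(0)=\sqrt{\frac2k}\;\frac{(k/2e)^{k/2}}{\Gamma(k/2)} .
\]
This differs from $1/\sqrt{2\pi}$, so the factor $f_\lambda(0)$ is needed in general.

\section{Conclusion}\label{sec:conc}

For Gaussian interactions with correlation $\tau\in(-1,1]$ and rates satisfying \eqref{eq:H}, we have determined the probability of instability up to a factor $1+o(1)$ at every fixed $T$ with $x_*>0$, passing to a subsequence when the spacing of the slowest rates requires it. When the system is unstable in this regime, it has a single real unstable mode with probability tending to one. The growth rate of that mode, multiplied by $N$, is asymptotically exponential.

Our estimates are not uniform as $x_*\to0$, so they do not describe the critical window. For $x_*\le0$ we have shown only that instability is not exponentially rare, and we have not studied the function $\Phi_+$ of \cite{MM}. The proofs also use the Gaussian law of the interactions in an essential way.

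\appendix

\section{Properties of the parametric solution}\label{app:param}

We prove Lemma~\ref{lem:param}. The kernel $K$ is continuous and strictly increasing in each variable on $(-\infty,a_-)^2$. Monotone convergence gives $K(\omega_*,\omega_*)\le1$ and $K(p,q)\le1$, so $G$ and $\ell$ are finite at $\omega_*$ and at $q$.

\head{Parts (a) and (b).} The map $\omega\mapsto\omega-\tau TG(\omega)$ has derivative $1-\tau K(\omega,\omega)>0$ on $(-\infty,\omega_*)$. It is therefore a bijection onto $(-\infty,x_*)$.

Regard $q$ as a function of $p<\omega_*$. By strict monotonicity of $K$, it is continuous and nonincreasing, and $q\downarrow\omega_*$ as $p\uparrow\omega_*$. Thus $q=a_-$ on an initial interval, which may be empty or may be all of $(-\infty,\omega_*)$. On that interval $m=a_-+TG(p)$ is increasing.

Elsewhere $K(p,q)=1$, which means $T(G(q)-G(p))=\Delta$, or $q-TG(q)=y$. Cauchy--Schwarz gives $\alpha\beta\ge1$, and $\alpha<1$ because $p<\omega_*$. Differentiating,
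\[
\frac{\dd q}{\dd p}=-\frac{1-\alpha}{\beta-1},\qquad
\frac{\dd m}{\dd p}=\frac{\alpha\beta-1}{\beta-1}\ge0,\qquad
\frac{\dd x}{\dd p}=\frac D{2(\beta-1)}>0 .
\]
This proves (b). Since $y$ is strictly increasing and $m$ is nondecreasing, $x=\frac{1+\tau}2y+\frac{1-\tau}2m$ is strictly increasing in $p$. It is continuous, with limits $-\infty$ and $x_*$ at the two ends. This proves (a).

\head{Part (c).} Write $x=w_0-\tau\delta$ with $w_0=(p+q)/2$. Except at one value of $x$ at most,
\[
\dd\mathcal E=-\Big(G(p)+\frac\Delta{2T}\Big)\dd p-\Big(G(q)-\frac\Delta{2T}\Big)\dd q+\frac{2\tau\delta}T\,\dd\delta .
\]
The first bracket equals $\delta/T$. So does the second, unless $\dd q=0$. Hence $\mathcal E'(x)=-2\delta/T$. Likewise $L'(x)=-G(\omega)$. Therefore $\Phi'=-2\tilde\gamma$, where
\[
T\tilde\gamma=\delta-TG(\omega)=\frac\Delta2-\kappa(\omega-p).
\]
The two expressions for $x$ in \eqref{eq:pq} give $\omega-p=\Delta/2-\tau T\tilde\gamma$. Solving these two linear relations gives $\tilde\gamma=\gamma$. Finally $\Phi$ is continuous. As $x\uparrow x_*$, the points $p,q,\omega$ tend to $\omega_*$, so $\Phi\to0$.

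\head{Part (d).} By \eqref{eq:H}, $\ell_N,G_N,K_N$ converge locally uniformly below $a_-$. Fix $p<\omega_*$. If $u<q(p)$, then $K_N(p,u)<1$ for large $N$. If $q(p)<u<a_-$, then $K_N(p,u)>1$ for large $N$. Since also $q_N<a_1\to a_-$, we get $q_N(p)\to q(p)$.

Pointwise convergence of monotone functions to a continuous limit is locally uniform, and it passes to inverses when the limit is strictly monotone. This gives the convergence of $p_N,q_N,\omega_N,\gamma_N$ as functions of $x$.

For $\Phi_N$, only the term $\ell_N(q_N)$ needs care. The quantity $G_N(q_N)=G_N(p_N)+\Delta_N/T$ is bounded, so $\ln(a-q_N)$ is uniformly integrable under $\mu_N$. Hence $\ell_N(q_N)\to\ell(q)$. The convergence of $\Phi_N$ is locally uniform because $\Phi_N$ is monotone. \qed

\section{Moments of the characteristic polynomial}\label{app:det}

We prove Lemma~\ref{lem:det}. By orthogonal invariance we may take $Q_\perp^{\mathsf T}AQ_\perp$ diagonal, with entries $a_i'$. Put $d_i=a_i'-\omega\ge c$ and $\zeta=\frac1N\sum_id_i^{-2}$. The interlacing inequalities $a_i\le a_i'\le a_{i+k}$ give
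\begin{equation}\label{eq:inter}
\sum_i\ln d_i=N\ell(\omega)+O(1),\qquad \sum_id_i^{-1}=NG(\omega)+O(1),\qquad 0\le K(\omega,\omega)-T\zeta\le\frac CN .
\end{equation}
In particular $T\zeta\le1-c$.

\subsection{Exact formulas}

Choose a real or imaginary $\epsilon$ with $\epsilon^2=-\tau T/N$, and put $\epsilon_0=\epsilon/\sqrt2$. We claim that
\begin{equation}\label{eq:dual}
\E\det(B'-x)=\E\prod_i(a_i'-x+\epsilon g_0),\qquad
\E|\det(B'-x-\ii\eta)|^2=\E\prod_i\sum_{j=0}^5t_{ij}^2,
\end{equation}
where
\[
(t_{i0},\dots,t_{i5})=\Big(a_i'-x+\epsilon_0g_0,\ \eta+\ii\epsilon_0g_1,\ \ii\epsilon_0g_2,\ \ii\epsilon_0g_3,\ \sqrt{\tfrac T{2N}}\,g_4,\ \sqrt{\tfrac T{2N}}\,g_5\Big).
\]

Write the two determinants in the second formula as Grassmann integrals over variables $\bar\phi^b_i,\phi^b_i$ with $b=1,2$. The entry $J_{ij}$ couples to $\Theta_{ij}=\sum_b\bar\phi_i^b\phi_j^b$. Put
\[
\bar\Pi=\sum_i\bar\phi_i^1\bar\phi_i^2,\qquad \Pi=\sum_i\phi_i^2\phi_i^1,\qquad R_{bb'}=\sum_i\bar\phi_i^b\phi_i^{b'} .
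\]
Then $\sum\Theta_{ij}^2=2\bar\Pi\Pi$ and $\sum\Theta_{ij}\Theta_{ji}=-\Tr R^2$. The average over $J$ produces
\[
\exp\Big[\frac TN\bar\Pi\Pi+\frac{\epsilon^2}2\Tr R^2\Big]
=\E\exp\Big[\sqrt{\tfrac TN}\,(u\bar\Pi+\bar u\Pi)+\epsilon\sum_{b,b'}\Omega_{bb'}R_{bb'}\Big],
\]
where
\[
u=\frac{g_4+\ii g_5}{\sqrt2},\qquad
\Omega=\frac1{\sqrt2}\begin{pmatrix}g_0+g_1&g_2-\ii g_3\\ g_2+\ii g_3&g_0-g_1\end{pmatrix}.
\]
The Grassmann integral now factorizes over $i$. The $i$th factor is
\[
\det\big[\mathrm{Diag}(a_i'-x-\ii\eta,\ a_i'-x+\ii\eta)+\epsilon\Omega\big]+\frac TN|u|^2=\sum_jt_{ij}^2 .
\]
For a single determinant, $\sum\Theta_{ij}^2=0$ and $R$ is a scalar. The same computation then gives the first formula.

\subsection{Asymptotics}

For a polynomial $\varphi$, a standard Gaussian $g$ and any complex $b$,
\begin{equation}\label{eq:shift}
\E\,\varphi(g)=e^{-b^2/2}\,\E\big[e^{-bg}\varphi(g+b)\big].
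\end{equation}

\head{First moment.} Shift $g_0$ by $b=N\epsilon G(\omega)$, so that $\epsilon b=x-\omega$. This gives
\[
\E\det(B'-x)=e^{N\tau TG(\omega)^2/2}\,\prod_id_i\;\E\Big[e^{-N\epsilon G(\omega)g_0}\prod_i\Big(1+\frac{\epsilon g_0}{d_i}\Big)\Big].
\]
By \eqref{eq:inter}, the expression in brackets equals $\exp[\tau K(\omega,\omega)g_0^2/2]+o(1)$, uniformly for bounded $g_0$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, its modulus is at most $\exp[C|g_0|+(1-c)g_0^2/2]$, which is integrable. Its expectation is therefore $(1-\tau K(\omega,\omega))^{-1/2}+o(1)$, uniformly. For $k=1$, Cramer's rule gives $\prod_id_i=e^{N\ell(\omega)}\langle v,(A-\omega)^{-1}v\rangle$. This proves \eqref{eq:det1}.

\head{Second moment.} Put $\eta'=\eta/(1-\tau T\zeta)$. Shift $g_0$ by $b_0=2N\epsilon_0G(\omega)$ and $g_1$ by $b_1=2N\ii\epsilon_0\zeta\eta'$. After the shifts, $t_{i0}=d_i+\epsilon_0g_0$ and $t_{i1}=\eta'+\ii\epsilon_0g_1$. The constant factor in \eqref{eq:shift} is
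\[
e^{-(b_0^2+b_1^2)/2}=\exp\big[N\tau TG(\omega)^2-N\tau T\zeta^2\eta'^2\big].
\]
Write $|g|^2=g_0^2+\dots+g_5^2$. The inequalities $|\sum_jt_{ij}^2|\le\sum_j|t_{ij}|^2$ and $1+z\le e^z$ give
\[
\Big|\sum_jt_{ij}^2\Big|\le d_i^2\exp\Big[\frac{2g_0\operatorname{Re}\epsilon_0}{d_i}+\frac{\eta'^2+2\eta'g_1\operatorname{Re}(\ii\epsilon_0)+T|g|^2/2N}{d_i^2}\Big].
\]
Take the product over $i$ and multiply by $|e^{-b_0g_0-b_1g_1}|$. The terms linear in $g_1$ cancel exactly. By \eqref{eq:inter}, those linear in $g_0$ cancel up to $C|g_0|$. Hence
\[
\E|\det(B'-x-\ii\eta)|^2\le C\exp\Big[2NL(x)+\frac{N\zeta\eta^2}{1-\tau T\zeta}\Big]\;\E\,e^{C|g_0|+T\zeta|g|^2/2}.
\]
The last expectation is bounded because $T\zeta\le1-c$. For $\tau<1$, the same inequality gives $\zeta/(1-\tau T\zeta)\le1/((1-\tau)T)$. This proves \eqref{eq:det2}. \qed

\section{Weighted $\chi^2$ variables near their mean}\label{app:llt}

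We prove Lemma~\ref{lem:llt}. For non-real $z$ let
\[
\mathcal L_\lambda(z)=e^{(1-2\sum\lambda_i^2)z^2/2}\prod_ie^{-\lambda_iz}(1-2\lambda_iz)^{-1/2}.
\]
On the imaginary axis this is $\E e^{zX_\lambda}$. For small $\lambda_i|z|$, the logarithm of the $i$th factor is $\lambda_i^2z^2+O(\lambda_i^3|z|^3)$. Since $\lambda_i\le(2i)^{-1/2}$, the value $\mathcal L_\lambda(z)$ is continuous under coordinatewise convergence of $\lambda$. So is the law of $X_\lambda$.

Suppose first that $2\sum\lambda_i^2=1$ and that the number $n$ of nonzero $\lambda_i$ is finite and at least $3$. Let $|t|\le\frac14$, so that $t+\sum\lambda_i>0$. Then $e^{-tz}\mathcal L_\lambda(z)=O(|z|^{-n/2})$ in the sectors $\pi/3\le|\arg z|\le\pi/2$. We may therefore rotate the Fourier inversion contour onto the rays $\arg z=\pm\pi/3$:
\begin{equation}\label{eq:wedge}
f_\lambda(t)=\frac1{2\pi\ii}\int_{\infty e^{-\ii\pi/3}}^{\infty e^{\ii\pi/3}}e^{-tz}\mathcal L_\lambda(z)\,\dd z .
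\end{equation}

On these rays, with $r_i=2\lambda_i|z|$,
\[
\ln|\mathcal L_\lambda(z)|=-\frac14\sum_i\big[r_i+\ln(1-r_i+r_i^2)\big].
\]
The function $r+\ln(1-r+r^2)$ has derivative $(r+r^2)/(1-r+r^2)\ge\min(r,1)$, so it is at least $\frac12\min(r,r^2)$. Since $\sum r_i^2=2|z|^2$,
\[
\sum_i\min(r_i,r_i^2)=\sum_i\frac{r_i^2}{\max(1,r_i)}\ge\min\big(\sqrt2|z|,\,2|z|^2\big).
\]
Hence $|\mathcal L_\lambda(z)|\le Ce^{-|z|/6}$ on the rays, with an absolute constant $C$, while $|e^{-tz}|\le e^{|z|/8}$.

Every admissible $\lambda$ is a coordinatewise limit of sequences of this special form. By dominated convergence and convergence in law, both the bound and Eq.~\eqref{eq:wedge} extend to all admissible $\lambda$. The claims about continuity, boundedness and uniform convergence follow.

It remains to prove $f_\lambda(0)>0$. This is clear if $\lambda=0$. Otherwise write $X_\lambda=\lambda_1(g_1^2-1)+X'$, where $X'$ is centered and independent of $g_1$. Then $\Prob[-b\le X'\le0]>0$ for some $b>0$. The density of $\lambda_1(g_1^2-1)$ has a positive lower bound on $[-\lambda_1/2,\,b+\lambda_1/2]$. By convolution, $f_\lambda$ has a positive lower bound near $0$. \qed

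\end{document}
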